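\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\usepackage{algorithm,algpseudocode}
\usepackage{natbib}
\usepackage{sectsty}
\allsectionsfont{\bfseries\sffamily}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\par\noindent{\bf Proof.}}{\hfill$\Box$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Xt}{\widetilde X}
\let\hat\widehat

\begin{document}
\begin{center}
\textsf{\textbf{\Large Nonlinear Regression with Phantoms: Collinearity Sets the\\[3pt]
Minimax Rate for Time-varying Treatments}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Regression with residuals estimates the effect of a time-varying treatment on a binary outcome at the parametric rate. It needs a correct outcome model, which non-confounding latent variables, or \emph{phantoms}, can invalidate. Inverse probability weighting needs no outcome model, but its variance can grow exponentially with the number of time points. We determine what is possible under arbitrary phantoms when treatment acts through a cumulative dose and the treatment process is stable over a long horizon. The answer depends on one number, the multiple correlation $R$ between the dose and the residualized covariates. Up to a factor $n^{o(1)}$, the minimax rate for the causal coefficient of a probit or logistic threshold model is $n^{-(1-2R^2)/(2-2R^2)}$ for $R\le1/2$ and $n^{-(1-R)/(1+R)}$ for $R\ge1/2$. Thus the required sample size does not grow with the horizon, but root-$n$ estimation is impossible whenever $R>0$. We also find the minimax rate when the link is unknown. The rates are attained by weights, built from residuals, that steer each subject's dose toward a target. The lower bounds hold for each stable design separately, even when the design is known.
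\end{abstract}

\section{Introduction}

In a longitudinal study, a covariate may both respond to past treatment and guide future treatment. If it also reflects a latent trait that affects the outcome, then omitting it from a regression leaves confounding, and including it creates collider bias. \citet{bates} call such a trait a \emph{phantom} and ask how regression can be made to withstand one. They replace each covariate by its residual given the past, which removes the collinearity between a treatment and later covariates. They show that log-linear, probit and Cox regressions on these residuals have causal coefficients, provided the covariates follow a location model and the outcome regression is correct. They also argue heuristically that the probit calculation extends to other threshold models when there are many time points.

These assumptions restrict how the phantom enters the data, although the phantom is unobserved. We remove the restriction and ask how well the causal coefficient of a threshold model can then be estimated over many time points. The answer is governed by the collinearity that residualizing leaves behind, between the total dose and the residuals. In a linear model this collinearity inflates the variance by a constant. With a binary outcome and an arbitrary phantom, it sets the exponent in the rate of convergence.

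\subsection{A motivating example}
\label{sec:example}

Let the covariates $X_t$ and treatments $A_t$ take the values $\pm1$ for $t=1,\dots,T$, with
\[
\E[X_t\mid\text{past}]=\rho_1A_{t-1},\qquad \E[A_t\mid\text{past}]=\rho_2X_t,\qquad |\rho_1|,|\rho_2|<1 .
\]
Let $D$ be the standardized total dose, and let $Y=\one\{U\le\alpha+\theta D\}$ for a standard normal phantom $U$. The displayed means describe the observed data. Given $U$, the covariates may behave in any way compatible with them.

Regressing $D$ on the residuals $\Xt_t=X_t-\rho_1A_{t-1}$ gives, as $T\to\infty$, the squared multiple correlation
\[
R^2=\frac{\rho_2^2(1-\rho_1^2)}{1-\rho_1^2\rho_2^2}.
\]
Table~\ref{tab} lists the minimax rates that we prove. For instance, if $\rho_1=0$ and treatment agrees with the covariate $75\%$ of the time, then $R=1/2$ and the best rate for $\theta$ is $n^{-1/3}$. In the same design, the usual stabilized inverse probability weights have second moment $(4/3)^T$.

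\begin{table}[h]
\centering
\begin{tabular}{l|ccccc}
$R$ & $0$ & $0.25$ & $0.5$ & $0.75$ & $0.9$\\ \hline
variance inflation factor $1/(1-R^2)$ & $1$ & $1.07$ & $1.33$ & $2.29$ & $5.26$\\
rate for the coefficient, known link & $n^{-1/2}$ & $n^{-7/15}$ & $n^{-1/3}$ & $n^{-1/7}$ & $n^{-1/19}$\\
rate for the curve, unknown link & $n^{-1/3}$ & $n^{-7/22}$ & $n^{-1/4}$ & $n^{-1/8}$ & $n^{-1/20}$
\end{tabular}
\caption{\em Minimax rates over long horizons, up to factors $n^{o(1)}$.}
\label{tab}
\end{table}

\subsection{Related work}

Our target is identified by the g-formula \citep{robins86}. Parametric versions of that formula risk the null paradox \citep{rw}. Regression with residuals \citep{almirall,bates} uses models that are compatible with the null, but still needs them to be correct. Marginal structural models \citep{msm} are fitted with a product of $T$ inverse propensities. G-estimation of structural nested models avoids this product for the identity and log links \citep{vj}. It is not available for the logistic link \citep{rr}; \citet{wang} discuss the problem and develop multiplicative models for binary outcomes instead. Threshold models in which one latent variable drives both the covariates and the outcome are used to simulate from marginal structural models \citep{hd}.

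The dependence on $T$ can be reduced by changing the target to an incremental intervention \citep{kennedy,kim}, or by assuming that outcomes are Markov in an observed state \citep{liu,ku}. With hidden states, exponential lower bounds can persist under coverage conditions \citep{jajoo}. We keep the static target and let the outcome depend on the whole covariate history through the phantom. Weighting on a summary of the action is known for single decisions \citep{saito}, and $n^{-1/3}$ is the familiar rate for a monotone dose--response curve at one time point \citep{westling}. Slow rates from weak overlap are also well known \citep{kt}. In our setting the propensities can be bounded away from zero, and overlap fails only within latent subpopulations. We know of no earlier horizon-free guarantee, or minimax rate, for threshold models with arbitrary phantoms.

Several ingredients come from elsewhere. Our steering rule is a multiple of the drift used to simulate diffusion bridges \citep{dh}, and we trim large weights in the spirit of \citet{ionides}. The exponent in our moment bound for the weights is the distortion exponent from hedging a non-traded asset with a correlated one \citep{zari,tehranchi}. Lemma~\ref{lem:dp} is an elementary form of the optional decomposition \citep{kramkov}.

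\subsection{Our contribution}

We give an estimator, \emph{steering with residuals}, whose error is polynomially small in $n$ however long the horizon. We prove a matching lower bound for every stable design. For the lower bound we construct phantoms whose covariates push the dose away from the subject's own threshold, while the observed law of covariates and treatments stays exactly the same.

Section~\ref{sec:setting} describes the setting and the method. Section~\ref{sec:results} states the rates for known and unknown links, and then treats estimated designs and confidence intervals. The longer proofs are in the appendix.

\section{What makes the problem hard?}
\label{sec:setting}

\subsection{Notation}

We observe $n$ independent copies of $(X_1,A_1,\dots,X_T,A_T,Y)$. The covariates take values in standard Borel spaces, each treatment takes finitely many real values, and $Y\in[0,1]$. Write $H_t=(X_1,A_1,\dots,X_t,A_t)$ and $H_t^-=(H_{t-1},X_t)$. The \emph{design} is the law of $H_T$. It consists of kernels for $X_t$ given $H_{t-1}$ and propensities $\pi_t(a\mid H_t^-)>0$. Conditional expectations are computed from these kernels, so they are defined at every history. We treat the design as known until Section~\ref{sec:estimated}.

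The \emph{dose} $S$ is a known real function of the treatments, the main case being $S=\sum_tA_t$. Its standardized version is $D=(S-\E S)/(\sigma\sqrt T)$, with $\sigma$ specified in Section~\ref{sec:R}.

\subsection{Phantom models and the g-formula}

A \emph{phantom model} is a joint law of $(U,H_T,Y)$, with the given design, such that
\begin{equation}
\label{eq:model}
A_t\text{ is independent of }U\text{ given }H_t^-\text{ for every }t,
\qquad \E[Y\mid U,H_T]=f(D,U)
\end{equation}
for some function $f$ with values in $[0,1]$. The first condition says that $U$ is not an unmeasured confounder. The second says that treatment acts through the dose. The variable $U$ may be a whole latent trajectory, and it may affect the covariates in any way. The causal curve is
\[
\psi(s)=\E f(s,U).
\]

Call $W=\prod_tw_t(H_t)$ a \emph{policy weight} if $w_t\ge0$ and $\E[w_t\mid H_t^-]=1$. It is the likelihood ratio for replacing each $\pi_t$ by $w_t\pi_t$. Conditioning successively on $(U,H_T^-),(U,H_{T-1}^-),\dots$ gives
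\begin{equation}
\label{eq:unit}
\E[W\mid U]=1 .
\end{equation}
Taking $w_t=\one\{A_t=a_t\}/\pi_t$ shows that $\psi(s)$ is the value of the g-formula at every treatment sequence with standardized dose $s$.

A \emph{threshold model} with link $F$ is a phantom model in which
\begin{equation}
\label{eq:threshold}
Y=\one\{U\le\alpha+\theta D\},\qquad U\sim F,\qquad\text{so that}\qquad\psi(s)=F(\alpha+\theta s).
\end{equation}
The Gaussian-probit model of \citet{bates}, with equal treatment coefficients, is a special case. There $U$ is a linear combination of the residuals and independent Gaussian noise.

\subsection{Why residualizing does not remove the phantom}

Let $U$ and $U'$ be independent standard normals, let $A_1\in\{0,1\}$ be randomized, and set $X_2=A_1+A_1U+(1-A_1)U'$. The observed covariate follows a Gaussian location model exactly, and its residual $X_2-A_1$ is independent of $A_1$. Yet the residual reveals $U$ when $A_1=1$ and says nothing about $U$ when $A_1=0$. Conditioning on it still makes $U$ and $A_1$ dependent. Residualizing removes the effect of treatment on the location of a covariate, but not its effect on what the covariate tells us about the phantom.

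\subsection{Collinearity between the dose and the residuals}
\label{sec:R}

Consider the forecast of the final dose as the history unfolds. Its revisions are
\[
\xi_t=\frac{\E[S\mid H_t^-]-\E[S\mid H_{t-1}]}{\sigma},\qquad
\eta_t=\frac{\E[S\mid H_t]-\E[S\mid H_t^-]}{\sigma},
\]
so that $D=T^{-1/2}\sum_t(\xi_t+\eta_t)$. Here $\xi_t$ is a covariate residual and $\eta_t$ is a treatment residual. In Section~\ref{sec:example} they are multiples of $\Xt_t$ and of $A_t-\rho_2X_t$.

We call the design \emph{stable}, with collinearity $R\in[0,1)$ and bound $B$, if for some $\sigma>0$ we have $|\xi_t|,|\eta_t|\le B$ and
\begin{equation}
\label{eq:stable}
\Big|\sum_{t>k}\E[\xi_t^2-R^2\mid H_k]\Big|\le B,\qquad
\Big|\sum_{t>k}\E[\eta_t^2-(1-R^2)\mid H_k]\Big|\le B
\end{equation}
for all $0\le k<T$ and all histories. Thus $R^2$ is the long-run share of the variance of the dose that is explained by covariate residuals. Appendix~\ref{app:stable} verifies stability for uniformly ergodic Markov designs in which the treatment residuals have positive long-run variance. Stability concerns only the observed law of the covariates and treatments.

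All of our exponents are expressed through
\begin{equation}
\label{eq:d}
d=\begin{cases}\dfrac1{1-2R^2},&R\le\frac12,\\[9pt]\dfrac{2R}{1-R},&R\ge\frac12,\end{cases}
\qquad\qquad
b=\begin{cases}\dfrac1{1-2R^2},&R\le\frac12,\\[9pt]\dfrac1{1-R},&R\ge\frac12.\end{cases}
\end{equation}

\subsection{Proposed method: steering with residuals}

By \eqref{eq:model} and \eqref{eq:unit}, every policy that ends at dose $s$ has mean outcome $\psi(s)$. We are therefore free to choose a policy that is close to the observed one. Algorithm~\ref{alg} tracks the gap between the forecast dose and the target. At each step it tilts the propensity slightly, in proportion to the gap divided by the time remaining. Below, $\mathrm{clip}_\ell$ denotes projection onto $[-\ell,\ell]$.

\begin{algorithm}
\caption{\em Steering with residuals}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} data, design, target dose $s$, bandwidth $h$
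\State Set $\ell=\log(1+h^{-2})$ and $N_t=(1+h^2)T-t$
\For{each subject}
\State $x_t=-s\sqrt T+\sum_{k\le t}(\xi_k+\eta_k)$ for $t=0,\dots,T$ \Comment{forecast minus target}
\State $z_t=\mathrm{clip}_\ell\big(x_{t-1}/\sqrt{N_{t-1}}\big)\big/\sqrt{N_{t-1}}$ for $t=1,\dots,T$
\State $W=\prod_{t=1}^T(1-bz_t\eta_t)$ \Comment{policy weight}
\State $V_s=W\,\one\{W\le h^{-1-d},\ |D-s|\le h\ell\}$ \Comment{trimmed weight}
\EndFor
\State \textbf{Output:} $\hat\psi(s)$, the sample average of $V_sY$
\end{algorithmic}
\end{algorithm}

If the link is known and $(\alpha,\theta)$ lies in a compact set $\mathcal K$, we choose $(\hat\alpha,\hat\theta)\in\mathcal K$ to minimize
\begin{equation}
\label{eq:fit}
\max_{I\in\{[-1,0],\,[0,1]\}}\Big|\int_I\big\{\hat\psi(s)-F(\alpha+\theta s)\big\}\,ds\Big| .
\end{equation}

\section{The minimax rate in the presence of phantoms}
\label{sec:results}

\subsection{Warm-up: the bias of a steering weight}

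Define the average modulus of continuity
\[
\omega_s(t)=\E\sup_{|s'-s|\le t}|f(s',U)-f(s,U)| ,
\]
where $s'$ ranges over the possible doses. In a threshold model each subject's response jumps, but $\omega_s(t)\le|\psi(s+t)-\psi(s-t)|$ is small.

\begin{proposition}[Bias under an arbitrary phantom]
\label{prop:bias}
Let $V\ge0$ be a function of $H_T$ that vanishes when $|D-s|>t$ and satisfies $\E[V\mid U]\le1$. Then
\[
-\omega_s(t)\ \le\ \psi(s)-\E[VY]\ \le\ \omega_s(t)+1-\E V .
\]
\end{proposition}

\begin{proof}
Where $V>0$, the value $f(D,U)$ is at most $f(s,U)$ plus the supremum in the definition of $\omega_s(t)$. This bound is a nonnegative function of $U$, so $\E[VY]\le\psi(s)+\omega_s(t)$. The same argument for $1-Y$ gives $\E V-\E[VY]\le1-\psi(s)+\omega_s(t)$.
\end{proof}

By \eqref{eq:unit}, the condition $\E[V\mid U]\le1$ holds whenever $V$ is bounded by a policy weight. The remaining properties of the weights involve only the design.

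\begin{proposition}[The cost of steering]
\label{prop:weights}
Fix $\delta>0$ and $s_0>0$. There are $C,h_0>0$, depending only on $(B,R,\delta,s_0)$, with the following property. For every stable design, $h\le h_0$, $T\ge h^{-2-\delta}$ and $|s|\le s_0$, the product $W$ in Algorithm~\ref{alg} is a policy weight, and
\[
\E V_s\ge1-Ch,\qquad \E V_s^2\le Ch^{-d}.
\]
\end{proposition}

These weights have the second moment of a kernel in $d$ dimensions, although the dose is a scalar. The bound does not involve $T$.

\subsection{Probit and logistic models}

Call a distribution function $F$ a \emph{regular link} if it is twice continuously differentiable, $F'>0$, and $|F''(v)|\le C(1+|v|)F'(v)$ for some $C$. The probit and logistic links are regular. Our main result is the following.

\begin{theorem}[Minimax rate for the causal coefficient]
\label{thm:known}
Fix a regular link $F$, a compact set $\mathcal K\subset\mathbb R^2$ with nonempty interior, and $\delta>0$. Let $h=n^{-1/(1+d)}$. There are $C$ and $n_0$, depending only on $(B,R,F,\mathcal K,\delta)$, such that for $n\ge n_0$ and every stable design with $T\ge h^{-2-\delta}$,
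\[
n^{-\frac1{1+d}}\,e^{-C\sqrt{\log n}\,\log\log n}\ \le\ \inf_{\hat\theta}\,\sup\,\E|\hat\theta-\theta|\ \le\ C\,n^{-\frac1{1+d}}\log n .
\]
The supremum is over all threshold models \eqref{eq:threshold} with this design and with $(\alpha,\theta)\in\mathcal K$. The estimator \eqref{eq:fit} attains the upper bound.
\end{theorem}

Since $\mathcal K$ is arbitrary, the lower bound holds in every neighborhood of every parameter value. Since $d>1$ for $R>0$, no modification of probit or logistic regression is uniformly root-$n$ consistent over phantoms and horizons unless $R=0$.

The loss is due to the nonlinearity. Suppose that we observed the latent index $Y^*=\alpha+\theta D-U$, with $\E U^2<\infty$. Each $\eta_t$ has mean zero given $(U,H_t^-)$, so $\E[(Y^*-\theta D)\sum_t\eta_t]=0$. This g-estimating equation gives the root-$n$ rate for every $R<1$.

\begin{remark}
The condition on $T$ says that the accuracy $h$ is coarser than $T^{-1/2}$, the effect of a single treatment. There is no upper limit on $T$. The proof gives error $O(h\log(1/h))$ for larger bandwidths too, so the method can be tuned to be consistent whenever $n,T\to\infty$.
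\end{remark}

\paragraph{Why does the formula change at $R=1/2$?}
The following calculation is heuristic, and Lemma~\ref{lem:types} gives the rigorous version. The subjects whose threshold is within $h$ of a dose $s$ form a fraction of order $h$ of the population. Suppose that their covariates push the forecast away from $s$ with strength $a$. They reach $s$ only if the treatment residuals overcome the push, which has probability about $h^{(1+aR)^2/(1-R^2)}$. Along the way, the push multiplies the posterior probability of belonging to this group by $h^{-a^2}$. That probability cannot exceed one, so $a\le1$. The information about the group is proportional to the product of the two factors, and indeed
\[
d=\max_{0\le a\le1}\Big\{\frac{(1+aR)^2}{1-R^2}-a^2\Big\}.
\]
The maximum is at $a=1$ exactly when $R\ge1/2$.

\subsection{Unknown link}

We now make no assumption on the form of $f$. Let $\mathcal P_L(s)$ be the set of phantom models, with the given design, such that $\omega_s(t)\le Lt$ for all $t>0$. It contains the models $Y=\one\{U\le D\}$ in which the distribution function of $U$ is $L/2$-Lipschitz. For $|\beta|\le L$, it also contains the Cox survival probabilities $f(s,u)=\exp(-ue^{\beta s})$, for follow-up after treatment ends, under any frailty distribution.

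\begin{theorem}[Minimax rate for the causal curve]
\label{thm:unknown}
Fix $s\in\mathbb R$ and $L,\delta>0$, and let $h=n^{-1/(2+d)}$. There are $C$ and $n_0$, depending only on $(B,R,s,L,\delta)$, such that for $n\ge n_0$ and every stable design with $T\ge h^{-2-\delta}$,
\[
n^{-\frac1{2+d}}\,e^{-C\sqrt{\log n}\,\log\log n}\ \le\ \inf_{\hat\psi}\sup_{\mathcal P_L(s)}\E|\hat\psi(s)-\psi(s)|\ \le\ C\,n^{-\frac1{2+d}}\log n .
\]
Algorithm~\ref{alg} attains the upper bound. The lower bound holds already for the models $Y=\one\{U\le D\}$ just described.
\end{theorem}

\subsection{Estimated designs}
\label{sec:estimated}

In an observational study the residuals must be estimated. For a finite Markov design this does not change the exponents.

\begin{proposition}[Steering with fitted residuals]
\label{prop:fitted}
Fix a Markov design as in Appendix~\ref{app:stable}, with finitely many states, positive transition probabilities and $\sigma_A>0$. Estimate its covariate kernel and propensity by frequencies from half of the subjects. Apply the method to the other half using the fitted design, and project the estimate of $\psi(s)$ onto $[0,1]$ in the setting of Theorem~\ref{thm:unknown}. Then the upper bounds in Theorems~\ref{thm:known} and~\ref{thm:unknown} hold with $\log^2n$ in place of $\log n$, and with constants that also depend on the chain.
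\end{proposition}

\subsection{Confidence intervals}

For a known design, $\E V_s$ and $\E V_s^2$ are known numbers. By Proposition~\ref{prop:bias} and Chebyshev's inequality, the interval
\[
\hat\psi(s)\pm\Big\{Lh\ell+1-\E V_s+\sqrt{\E V_s^2/(n\kappa)}\Big\}
\]
has coverage at least $1-\kappa$ throughout $\mathcal P_L(s)$. Under the conditions of Theorem~\ref{thm:unknown}, its length is $O(n^{-1/(2+d)}\log n)$.

\section{Discussion}

When treatment acts through a cumulative dose, arbitrary phantoms do not bring back the exponential cost of a long horizon. They do rule out the parametric rate, and the size of the loss can be read from a regression that does not use the outcome. For small $R$, dropping the outcome model costs little: the exponent is $1/2-R^2/2+O(R^4)$. For large $R$, the precision of nonlinear regression with residuals comes mostly from its modeling assumptions. This suggests reporting $R$ alongside such a fit.

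The results have limits. The dose is a known scalar summary, and we do not treat a separate coefficient for each time point. Stability excludes lasting differences between subjects in their long-run treatment rates. The lower bounds let the covariates depend on the entire latent threshold, and faster rates may be possible if each subject's response is smooth in the dose. Finally, we have not determined the factor $n^{o(1)}$ or studied the estimator numerically.

\appendix

\section{Stable designs}
\label{app:stable}

Let $S=\sum_tA_t$, and let $Z_t=(X_t,A_t)$ be a time-homogeneous Markov chain started from a fixed state $Z_0$. Suppose that its $k$-step kernel is within $C\varrho^k$ of the stationary law in total variation, uniformly in the starting state, for some $\varrho<1$. Let $a_*$ be the stationary mean of $A_t$, and put
\[
\phi_k(z)=\sum_{i=0}^k\E[A_{t+i}-a_*\mid Z_t=z].
\]
These functions converge uniformly, at rate $\varrho^k$, to a bounded limit. We have
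\[
\sigma\xi_t=\E[\phi_{T-t}(Z_t)\mid Z_{t-1},X_t]-\E[\phi_{T-t}(Z_t)\mid Z_{t-1}],\qquad
\sigma\eta_t=\phi_{T-t}(Z_t)-\E[\phi_{T-t}(Z_t)\mid Z_{t-1},X_t].
\]
Up to errors $O(\varrho^{T-t})$, these are two fixed bounded functions of $(Z_{t-1},Z_t)$. Let $\sigma_X^2$ and $\sigma_A^2$ be the stationary second moments of those functions. If $\sigma_A>0$, take $\sigma^2=\sigma_X^2+\sigma_A^2$ and $R=\sigma_X/\sigma$. The summands in \eqref{eq:stable} are then $O(\varrho^{t-k}+\varrho^{T-t})$, so the design is stable with $B$ independent of $T$.

\section{Proofs}

\subsection{Preliminaries}

Put $r=R^2$, $\bar r=1-r$, $p=\min(2,1/R)$ and $c=(p-1)b$. Checking the two cases of \eqref{eq:d} gives
\begin{equation}
\label{eq:alg}
\bar rb-rc=1,\qquad (p-1)(1+d)=1+c,\qquad rc^2\le1,\qquad \bar rb^2+rc^2-2rbc=2b-d>0 .
\end{equation}
With $x_t$, $N_t$ and $\ell$ as in Algorithm~\ref{alg}, write
\[
\Delta_t=\xi_t+\eta_t,\quad v_t=\E[\xi_t^2\mid H_{t-1}],\quad y_t=\frac{x_t}{\sqrt{N_t}},\quad u_t=\log\frac{N_0}{N_t},\quad N=N_T=h^2T .
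\]
Then $u_T=\ell$, $y_T=(D-s)/h$ and $e^{\ell/2}\asymp1/h$. Throughout, $h$ is small and $N\ge h^{-\delta}$. Constants $C$ and $O(\cdot)$ terms are uniform in $h$, $T$ and the history. The symbol $\Lambda$ denotes $\exp(C\sqrt\ell\log\ell)$, where $C$ may change from line to line. In particular $\Lambda\le N^{1/4}$, and $\Lambda\sum_tN_t^{-3/2}=o(1)$. A quantity is \emph{negligible} if it is $O(h^k)$ for every $k$.

We use the maximal Azuma--Hoeffding inequality: a martingale that starts at zero and has increments bounded by constants $e_t$ leaves $[-x,x]$ with probability at most $2\exp\{-x^2/(2\sum_te_t^2)\}$.

Call a sequence $a_t$ \emph{slow} if $a_t$ is a function of $H_{t-1}$ and, at every history,
\[
|a_t|\le\Lambda N_t^{-1},\qquad|a_{t+1}-a_t|\le\Lambda N_t^{-3/2}.
\]
Its \emph{error sums} are the partial sums of $a_t(\xi_t^2-r)$, $a_t(\eta_t^2-\bar r)$, $a_t(v_t-r)$ and $a_t\xi_t\eta_t$. Each summand is $o(1)$. Hence the error sums are bounded by $2$ up to and including the first time one of them leaves $[-1,1]$.

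\begin{lemma}[Squared residuals can be replaced by their averages]
\label{lem:clock}
Outside an event of negligible probability, all error sums of a slow sequence stay in $[-1,1]$.
\end{lemma}

\begin{proof}
Let $\zeta_k=\sum_{t>k}\E[\xi_t^2-r\mid H_k]$, so $|\zeta_k|\le B$. Then $\xi_t^2-r=e_t+\zeta_{t-1}-\zeta_t$, where the $e_t$ are bounded martingale differences. Summation by parts bounds the partial sums of $a_t(\zeta_{t-1}-\zeta_t)$ by $C\Lambda N^{-1/2}=o(1)$. Since $\sum_t(\Lambda/N_t)^2\le2N^{-1/2}$, the partial sums of $a_te_t$ leave $[-1/4,1/4]$ with probability at most $2\exp(-\sqrt N/C)$. The same argument applies to $\eta_t^2-\bar r$. Finally, $v_t-\xi_t^2$ and $\xi_t\eta_t$ are themselves bounded martingale differences.
\end{proof}

\subsection{Upper bounds}

\begin{proof} (Proposition~\ref{prop:weights})\quad
We have $|z_t|\le\ell/\sqrt{N_t}=o(1)$, so $W$ is a positive policy weight. Let $Q$ be the law with density $W$, and put
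\[
W_k=\prod_{t\le k}(1-bz_t\eta_t),\qquad M_k=\prod_{t\le k}(1+cz_t\xi_t),\qquad K=h^{-1-d}.
\]
Under $Q$ the covariate kernels are unchanged, so $M_k$ is a $Q$-martingale with mean one.

The quantity $\mathrm{clip}_\ell(y_t)$ changes by $O(N_t^{-1/2})$ per step, so $z_t^2$ and $1/N_{t-1}$ are slow. Let $\tau$ be the first time at which one of their error sums leaves $[-1,1]$, or $W_t>K$, or $|y_t|>\ell$. Set $\tau=\infty$ if there is no such time. Let $k=\tau\wedge T$ and $I=\sum_{t\le k}z_t^2$.

For $t\le k$ there is no clipping, so $z_t=x_{t-1}/N_{t-1}$ and
\[
y_t^2-y_{t-1}^2=(1+N_t^{-1})\big(z_t^2+2z_t\Delta_t+\Delta_t^2/N_{t-1}\big).
\]
Sum this identity, and expand $\log W_k$ and $\log M_k$ to second order. The remainders total $O(\ell^3N^{-1/2})$, the error sums are bounded, and $|y_0|\le s_0$. With sums over $t\le k$, we get
\begin{align*}
y_k^2&=I+2\sum z_t\Delta_t+u_k+O(1),\\
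\log W_k&=-b\sum z_t\eta_t-\tfrac12\bar rb^2I+O(1),\\
\log M_k&=c\sum z_t\xi_t-\tfrac12rc^2I+O(1).
\end{align*}
Since $(p-1)b=c$ and $\bar rb-rc=1$, it follows that at every history
\begin{equation}
\label{eq:pathwise}
(p-1)\log W_k=\log M_k+\tfrac c2(u_k-y_k^2)+O(1).
\end{equation}
In particular $\E_QW_k^{p-1}\le Ch^{-c}$.

We bound the $Q$-probability of each reason for stopping.
\begin{itemize}
\item By Markov's inequality and \eqref{eq:alg}, $Q(W_k>K)\le Ch^{-c}K^{1-p}=Ch$.
\item Since $W_k\le2K$, Lemma~\ref{lem:clock} shows that stopping because of an error sum has negligible $Q$-probability.
\item If $|y_k|>\ell$ and $M_k\le1/h$, then \eqref{eq:pathwise} gives $W_k^{p-1}\le Ch^{-1-c}e^{-c\ell^2/2}$, so $W_k\le h$. Both $Q(M_k>1/h)$ and $Q(W_k\le h)=\E[W_k\one\{W_k\le h\}]$ are at most $h$.
\end{itemize}
Thus $Q(\tau\le T)\le Ch$. On $\{\tau=\infty\}$ we have $V_s=W$, so $\E V_s\ge1-Ch$. Finally, $V_s\le\min(W,K)$ and $p\le2$ give
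\[
\E V_s^2\le K\,Q(\tau\le T)+K^{2-p}\,\E_QW_k^{p-1}\le CKh=Ch^{-d}.
\]
\end{proof}

\begin{proof} (Theorems~\ref{thm:known} and~\ref{thm:unknown}, upper bounds)\quad
By Propositions~\ref{prop:bias} and~\ref{prop:weights}, $\hat\psi(s)$ has bias $O(h\ell)$ and variance $O(h^{-d}/n)$. This proves the bound in Theorem~\ref{thm:unknown}.

In Theorem~\ref{thm:known}, the same bias bound holds uniformly over $|s|\le1$. For a given subject, $V_s$ vanishes outside an interval of targets $s$ of length $2h\ell$. By Cauchy--Schwarz, for either interval $I$ in \eqref{eq:fit},
\[
\operatorname{Var}\int_I\hat\psi(s)\,ds\le\frac{2h\ell}n\int_I\E V_s^2\,ds\le\frac{C\ell h^{1-d}}n=C\ell h^2 .
\]
Let $e$ be the value of the criterion \eqref{eq:fit} at the true parameter. Then $\E e\le Ch\ell$, and
\[
\Big|\int_I\{F(\hat\alpha+\hat\theta s)-F(\alpha+\theta s)\}\,ds\Big|\le2e
\]
for both intervals. The integrand equals $w(s)\{\hat\alpha-\alpha+(\hat\theta-\theta)s\}$ with $1/C\le w\le C$. Hence $|\hat\alpha-\alpha+(\hat\theta-\theta)s_I|\le Ce$, where $s_I$ is the $w$-weighted mean of $I$. The two values of $s_I$ are at least $1/C$ apart, so $|\hat\theta-\theta|\le Ce$.
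\end{proof}

\begin{proof} (Proposition~\ref{prop:fitted})\quad
Apply Azuma--Hoeffding to the visit counts and transition counts in the first half of the sample. Outside an event of negligible probability, every fitted probability is within $e_n=\log n/\sqrt{nT}$ of the truth. The loss is bounded, so we may condition on such a fit, which we call $\hat P$.

The fitted design is stable with a uniform bound. The quantities $\sigma$ and $R^2$ are smooth functions of the transition probabilities, and $d$ is locally Lipschitz in $R^2$. All three are therefore estimated within $O(e_n)$, and the fitted bandwidth is of order $h$. The constants in Proposition~\ref{prop:weights} are locally uniform in $R$. By uniform ergodicity, $\E S$ is estimated within $O(Te_n)$. So on bounded ranges the fitted and true standardized doses differ by $O(n^{-1/2}\log n)$.

Consider the two log likelihood ratios of $\hat P$ to the true design $P$, one for the covariates and one for the treatments. Under either law, each is a sum of $T$ terms of size $O(e_n)$ with conditional means $O(e_n^2)$. Let $\mathcal E$ be the event that both are at most $\iota=Cn^{-1/2}\log^2n$ in absolute value. Its complement is negligible under both laws. It contributes negligibly to all moments below, because the fitted weight $\hat V_s$ is polynomially bounded.

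Let $V=e^{-\iota}\hat V_s\one_{\mathcal E}$. Since $\hat W\prod_t\hat\pi_t/\pi_t$ is a policy weight for the true design, $\E[V\mid U]\le1$. Proposition~\ref{prop:weights} for $\hat P$ and a change of measure give $\E V\ge1-C(h+\iota)$ and $\E V^2\le Ch^{-d}$. As $h\ge n^{-1/2}$, the preceding proof applies with bias $O(h\log^2n)$.
\end{proof}

\subsection{Phantoms that avoid a dose}

Call $m=\prod_tk_t(H_t^-)$ a \emph{covariate tilt} if $k_t\ge0$ and $\E[k_t\mid H_{t-1}]=1$. It is the density of a subpopulation that has its own covariate kernels but the common propensities.

\begin{lemma}[From policies to phantoms]
\label{lem:dp}
Let $\varphi\ge0$ be a bounded function of $H_T$ with $\E[W\varphi]\ge1/2$ for every policy weight $W$. Then there is a covariate tilt $m\le2\varphi$.
\end{lemma}

\begin{proof}
Define $J_T=\varphi$, $J_t^-=\min_aJ_t(H_t^-,a)$ and $J_{t-1}=\E[J_t^-\mid H_{t-1}]$. The policy that selects the minimizers has value $J_0$, so $J_0\ge1/2$. Put $k_t=J_t^-/J_{t-1}$, with $k_t=1$ when $J_{t-1}=0$. Since $J_t^-\le J_t$, induction gives $J_0\prod_{i\le t}k_i\le J_t$ for every $t$.
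\end{proof}

The next lemma is the main step. Its first bound lets many subpopulations fit inside the given design at once. Its second bound says that each of them is hard to see near its own dose.

\begin{lemma}[Hidden failure of overlap]
\label{lem:types}
Fix $s_*\in\mathbb R$ and let $s_j=s_*+jh$ for integers $|j|\le\lceil\ell/h\rceil$. There are covariate tilts $m_j$ such that
\[
\sum_jm_j\le\Lambda/h\quad\text{at every history},\qquad
\E\big[m_j^2\,\one\{|D-s_j|\le h\}\big]\le\Lambda h^d .
\]
\end{lemma}

\begin{proof}
In Steps 1--4 we fix one target $s=s_j$ and omit the index $j$.

\emph{Step 1: a push with bounded total size.}
Let $\gamma=\ell^{-1/2}$ and $G_0=0$. Define recursively
\[
\mu_t=\exp\{\tfrac\gamma2(u_t-y_t^2-G_t)\},\qquad g_t=\mu_{t-1}\frac{x_{t-1}}{N_{t-1}},\qquad G_t=G_{t-1}+g_t^2 .
\]
Then
\begin{equation}
\label{eq:g}
g_t^2=e^{\gamma(u_{t-1}-G_{t-1})}\,\frac{y_{t-1}^2e^{-\gamma y_{t-1}^2}}{N_{t-1}}
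\le\frac{e^{\gamma(u_{t-1}-G_{t-1})}}{\gamma N_{t-1}}\le\frac{\Lambda}{N_{t-1}} .
\end{equation}
Since $u_t-u_{t-1}\ge1/N_{t-1}$, the difference $G_t-u_t$ cannot increase from a value above $\gamma^{-1}\log(1/\gamma)$. Its increments are at most one, so at every history
\begin{equation}
\label{eq:G}
G_t\le u_t+\sqrt\ell\log\ell .
\end{equation}

Let $\phi(x,M)$ be either $e^{-\gamma x^2/(2M)}$ or $(\gamma x^2/M)e^{-\gamma x^2/M}$. Its derivatives of order at most three satisfy
\begin{equation}
\label{eq:deriv}
|\partial_x^i\partial_M^k\phi|\le CM^{-i/2-k}\qquad\text{for all }x .
\end{equation}
Together with \eqref{eq:g}, this shows that $g_t^2$ and $\mu_{t-1}/N_{t-1}$ are slow. Let $\tau$ be the first time at which one of their error sums leaves $[-1,1]$, or $\infty$ if there is none. By Lemma~\ref{lem:clock}, $P(\tau\le T)$ is negligible.

\emph{Step 2: reaching the target requires moving against the push.}
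Write $\mu=\mu_{t-1}$. Taylor's formula, with remainders controlled by \eqref{eq:g} and \eqref{eq:deriv}, gives
\[
\frac{\mu_t-\mu}{\gamma}
=-g_t\Delta_t-\frac{g_t^2}2\Big(\frac{1-\gamma\Delta_t^2}{\mu}+\mu\Big)+\frac{\mu}{2N_{t-1}}(1-\Delta_t^2)+O(\Lambda N_t^{-3/2}).
\]
As $\Delta_t^2\le4B^2$, the arithmetic--geometric mean inequality shows that the large parenthesis is at least $2(1-4B^2\gamma)$. Sum over $t$ on the event $\{\tau=\infty\}$, and use $\mu_0\le1$:
\[
-\sum_tg_t\Delta_t\ge\frac{\mu_T-1}\gamma+(1-4B^2\gamma)G_T-O(1).
\]
Since $e^{x/2}\ge x$ for all real $x$, we have $\mu_T/\gamma\ge\ell-y_T^2-G_T$. With \eqref{eq:G}, this yields
\begin{equation}
\label{eq:against}
-\sum_tg_t\Delta_t\ge\ell-C\sqrt\ell\qquad\text{on }\{\tau=\infty,\ |D-s|\le h\}.
\end{equation}

\emph{Step 3: the tilt.}
Put
\[
M=\prod_{t\le\tau\wedge T}(1+cg_t\xi_t),\qquad
\Xi=\sum_{t\le\tau\wedge T}g_t(\xi_t-cg_tv_t),\qquad
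\mathcal O=\{|\Xi|\le2B\sqrt\ell\}.
\]
By \eqref{eq:g}, the factors of $M$ are positive. For any policy weight $W$, the product $MW$ is a probability density. Under it, $\xi_t$ has conditional mean $cg_tv_t$ for $t\le\tau$. So $\Xi$ is a sum of martingale differences, and by \eqref{eq:G} its variance is at most $2B^2\ell$. Chebyshev's inequality gives $\E[WM\one_{\mathcal O}]\ge1/2$. Lemma~\ref{lem:dp} now provides a covariate tilt
\[
m\le2M\one_{\mathcal O}.
\]
The error sums are bounded through time $\tau$. Therefore, at every history in $\mathcal O$,
\begin{equation}
\label{eq:M}
\sum_{t\le\tau\wedge T}g_t\xi_t=rcG_{\tau\wedge T}+O(\sqrt\ell),\qquad
\log M=\tfrac12rc^2G_{\tau\wedge T}+O(\sqrt\ell).
\end{equation}
Because $rc^2\le1$, we conclude that at every history
\begin{equation}
\label{eq:m}
m\le\Lambda e^{G_T/2}\le\Lambda/h .
\end{equation}

\emph{Step 4: the second moment.}
Let $W'=\prod_t(1-bg_t\eta_t)$, which is a policy weight. Work on the event $\mathcal O\cap\{\tau=\infty,\ |D-s|\le h\}$. By \eqref{eq:against} and \eqref{eq:M}, we have $-\sum_tg_t\eta_t\ge\ell+rcG_T-C\sqrt\ell$. Expanding $\log W'$ to second order gives
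\[
\log\frac{W'}M\ge b\ell-\tfrac12\big(\bar rb^2+rc^2-2rbc\big)G_T-C\sqrt\ell
\ge\tfrac d2\,\ell-C\sqrt\ell\log\ell ,
\]
where the last step uses \eqref{eq:alg} and \eqref{eq:G}. So $M\le\Lambda h^dW'$ on this event. Since $\E[MW']=1$,
\[
\E\big[m^2\one\{|D-s|\le h\}\big]\le\Lambda h^d\,\E[MW']+\Lambda h^{-2}P(\tau\le T)\le\Lambda h^d .
\]

\emph{Step 5: summing over targets.}
At any history and any time $t$, the numbers $y_t^{(j)}$ lie on a grid with spacing $\sqrt{N/N_t}=e^{-(\ell-u_t)/2}\le1$. Hence
\[
\sum_j(y_t^{(j)})^2\exp\{-\gamma(y_t^{(j)})^2\}\le C\gamma^{-3/2}e^{(\ell-u_t)/2}.
\]
For each target, \eqref{eq:g} and \eqref{eq:G} give
\[
e^{G_{t+1}/2}-e^{G_t/2}\le g_{t+1}^2e^{G_t/2}\le\Lambda e^{u_t/2}\,y_t^2e^{-\gamma y_t^2}/N_t .
\]
Sum first over $j$ and then over $t$, using $\sum_{t<T}1/N_t\le\ell$. This gives
\[
\sum_j\exp(G_T^{(j)}/2)\le2\lceil\ell/h\rceil+1+\Lambda e^{\ell/2}\le\Lambda/h .
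\]
The first inequality in \eqref{eq:m} completes the proof.
\end{proof}

\subsection{Lower bounds}

We use Le Cam's two-point bound \citep[Chapter~2]{tsybakov}. Suppose that two laws for one subject have squared Hellinger distance $\int(\sqrt{dP_0}-\sqrt{dP_1})^2\le1/(4n)$ and parameters that differ by $\epsilon$. Then their $n$-fold products are within $1/2$ in total variation, and every estimator has expected absolute error at least $\epsilon/4$ under one of them.

\medskip
\begin{proof} (Theorem~\ref{thm:known}, lower bound)\quad
Choose $(\alpha,\theta)$ in the interior of $\mathcal K$ with $\theta\ne0$. Replacing $D$ by $-D$ preserves stability, so we may assume that $\theta>0$. Let $\epsilon=h\exp(-C_1\sqrt\ell\log\ell)$, with $C_1$ to be chosen large, and put
\[
\psi_i(s)=F(\alpha+(\theta+i\epsilon)s)\quad(i=0,1),\qquad\Psi=\psi_1-\psi_0 .
\]
For $|s|\le2\ell$, regularity implies that $F'$ changes by a bounded factor when its argument moves by $O(1/\ell)$ from $\alpha+\theta s$. On this range, therefore,
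\begin{equation}
\label{eq:link}
|\Psi|\le C\epsilon\ell\psi_0',\qquad|\Psi'|\le C\epsilon\ell^2\psi_0',\qquad\psi_0'\le C\ell\min(\psi_0,1-\psi_0).
\end{equation}

\emph{Splitting the perturbation.}
Take the tilts $m_j$ of Lemma~\ref{lem:types} with $s_*=0$. The tent functions $\chi_j(s)=(1-|s-s_j|/h)_+$ sum to one on $[-\ell,\ell]$. Let $F_{1j}$ and $F_{0j}$ be the integrals from $-\infty$ of the positive and negative parts of $(\Psi\chi_j)'$. Then $F_{1j}-F_{0j}=\Psi\chi_j$, and the two have the same total mass $\epsilon_j$. By \eqref{eq:link},
\[
F_{ij}'\le C(\epsilon\ell/h)\,\psi_0'\,\one\{|s-s_j|\le h\},\qquad\epsilon_j\le C\epsilon\ell^2 .
\]
For large $C_1$ it follows that $\sum_jF_{ij}'\le\psi_i'/2$ and, by Lemma~\ref{lem:types}, that $\sum_j\epsilon_jm_j\le1/2$. Define a remaining type $*$ by
\[
F_{i*}=\psi_i-\sum_jF_{ij},\qquad\epsilon_*=1-\sum_j\epsilon_j,\qquad m_*=\Big(1-\sum_j\epsilon_jm_j\Big)\Big/\epsilon_* .
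\]
Then $m_*\ge1/2$ and $F_{i*}'\ge\psi_i'/2$, and $F_{0*}=F_{1*}$ on $[-\ell,\ell]$.

\emph{The two models.}
In model $i$, draw $H_T$ from the design. Next draw a type, equal to $j$ with probability $\epsilon_jm_j(H_T)$, where now $j$ may be $*$. Given type $j$, draw $\Theta$ from the distribution function $F_{ij}/\epsilon_j$, independently of $H_T$. Set
\[
U=\alpha+(\theta+i\epsilon)\Theta,\qquad Y=\one\{\Theta\le D\}.
\]
Type $j$ has probability $\epsilon_j$, so $\Theta\sim\psi_i$ and $U\sim F$. For a covariate tilt, $\E[m_j\mid H_t]$ is a function of $H_t^-$, and by linearity the same holds for $m_*$. Thus the law of $U$ given $H_t$ does not depend on $A_t$, which is the independence required in \eqref{eq:model}. Both models are therefore threshold models with the given design, and their coefficients are $\theta$ and $\theta+\epsilon$.

\emph{Their distance.}
In model $i$, the probability that $Y=1$ given $H_T$ is
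\[
q_i=m_*F_{i*}(D)+\sum_{j\ne*}m_jF_{ij}(D).
\]
When $|D|\le\ell$, we have $q_1-q_0=\Psi(D)\sum_{j\ne*}m_j\chi_j(D)$, and at most two terms of this sum are nonzero. Type $*$ alone ensures that $q_0\ge\psi_0(D)/4$ and $1-q_0\ge(1-\psi_0(D))/4$. By \eqref{eq:link}, the squared Hellinger distance between the observed laws is at most
\[
\E\Big[\frac{(q_1-q_0)^2}{q_0(1-q_0)}\one\{|D|\le\ell\}\Big]+2P(|D|>\ell)
\le C\epsilon^2\ell^4\sum_{j\ne*}\E\big[m_j^2\one\{|D-s_j|\le h\}\big]+4e^{-\ell^2/(8B^2)} .
\]
By Lemma~\ref{lem:types}, the right side is at most $\Lambda\epsilon^2h^{d-1}$ plus a negligible term. Here $\Lambda$ does not depend on $C_1$. Since $h^{1+d}=1/n$, the bound is at most $1/(4n)$ for large $C_1$. The minimax risk is therefore at least $\epsilon/4$.
\end{proof}

\begin{proof} (Theorem~\ref{thm:unknown}, lower bound)\quad
Let $\psi_0$ be a normal distribution function centered at $s$, with density at most $L/4$. Apply Lemma~\ref{lem:types} with $s_*=s$, and keep only the type $j=0$. With $\epsilon$ and $\chi_0$ defined as above, put $\psi_1=\psi_0+\epsilon\chi_0$. Since $\epsilon/h\to0$, both $\psi_i$ are $L/2$-Lipschitz distribution functions.

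Let $F_{10}$ and $F_{00}$ have mass $\epsilon$, spread uniformly over $[s-h,s]$ and $[s,s+h]$ respectively. For large $C_1$ we have $\epsilon m_0\le1/2$ and $F_{i0}'\le\psi_i'/2$. Repeat the preceding construction with $U=\Theta$. Now $q_1-q_0=\epsilon m_0\chi_0(D)$, and $q_0$ is bounded away from $0$ and $1$ when $|D-s|\le h$. The squared Hellinger distance is thus at most $\Lambda\epsilon^2h^d$. Since $h^{2+d}=1/n$, this is at most $1/(4n)$ for large $C_1$. As $\psi_1(s)-\psi_0(s)=\epsilon$, the minimax risk is at least $\epsilon/4$.
\end{proof}

\end{document}
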